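# The Cox Model for Doubly Censored Current Status Data: Failure of the NPMLE and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With doubly censored current status data, an initiating event is known only to be uniformly distributed over an observed window, and at the end of the window one sees whether a second event has occurred. Without covariates, the nonparametric maximum likelihood estimator (NPMLE) is efficient for smooth linear functionals of the waiting time distribution. With an observed initiating time, it is efficient for the coefficient of a Cox model. We show that the two results do not combine.

We assume finitely many covariate values with distinct hazards, a smooth positive baseline hazard, and window lengths with a continuous positive density on a compact interval excluding zero. For two groups, the NPMLE exaggerates the log hazard ratio by an amount of exact order $n^{-2/5}$, although the information is positive. The likelihood ratio statistic at the true value grows like $n^{1/5}$, so the coverage of the usual confidence intervals tends to zero.

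We also find the best possible performance over neighbourhoods of $\alpha$-Hölder baseline hazards. For $\alpha>1/4$ the local minimax variance is the information bound. For $\alpha<1/4$ and two groups, the minimax rate is $n^{-4(1+\alpha)/(9+4\alpha)}$. For $\alpha<1/4$ and a scalar covariate with three values, the rate is $n^{-1/2}$, but the minimax variance, which we identify, is strictly larger than the information bound.

**Key words:** doubly censored current status data, proportional hazards, nonparametric maximum likelihood estimator, information bound, minimax risk, frailty

## 1 Introduction

Let $T$ be the time from an initiating event, such as infection, to a subsequent event. In the model of Jewell, Malani and Vittinghoff (1994), the initiating time is uniform on an observed window of length $C$. The indicator $\Delta$ records whether the second event has occurred by the end of the window. The same uniformity assumption is common in studies of incubation times (Groeneboom, 2023).

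Suppose that we also observe a covariate $Z$, that the uniformity holds conditionally on $Z$, and that, given $Z$, the time $T$ is independent of the window and of the initiating time. Under proportional hazards with baseline distribution $G=1-S$,

$$P(\Delta=0\mid C=c,Z=z)=\frac1c\int_0^c S(t)^{\exp(\beta^\top z)}\,dt. \tag{1}$$

We study estimation of $\beta$ from $n$ i.i.d. copies of $(C,Z,\Delta)$, with $G$ unknown.

Two lines of work suggest that maximum likelihood should succeed. Without covariates, van der Laan and Jewell (2001) proved that the NPMLE is efficient for a class of smooth linear functionals of $G$. This holds even though the rate expected for $G$ itself is only $n^{-1/5}$, as for the derivative of a convex function (Mammen, 1991; Groeneboom, Jongbloed and Wellner, 2001). With an observed initiating time, Huang (1996) proved that the NPMLE of $\beta$ is efficient, and the likelihood ratio statistic has a chi-squared limit (Murphy and van der Vaart, 1997, 2000).

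Regression with doubly censored current status data was studied by Rabinowitz and Jewell (1996) and van der Laan, Bickel and Jewell (1997). An accelerated failure time model keeps its form under the averaging in (1), so it reduces to a singly censored problem. The Cox model does not. For other doubly censored designs, likelihood methods with covariates have been developed in discrete time (Kim, De Gruttola and Lagakos, 1993) and with sieves (Wong, Zhou and Hu, 2023). We know of no earlier rate result for the NPMLE of $\beta$ in (1), and no minimax result.

Under conditions (A1)–(A3) of section 2, we prove the following.

*The NPMLE fails.* The error of the NPMLE of $\beta$ equals a weighted integral of $(G_n-G_0)^2$, up to $o_P(n^{-2/5})$. For two groups the weight has one sign, and the error has exact order $n^{-2/5}$ and points away from zero. This happens at every fixed truth satisfying the conditions, exponential waiting times included.

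*The information bound is the right benchmark only for sufficiently smooth hazards.* Write $V$ for that bound. Write $V^*$ for the bound obtained when a time-dependent frailty variance is added as a nuisance parameter. Over shrinking $\alpha$-Hölder neighbourhoods of the baseline hazard, the optimal performance is as follows.

| Covariate | $0\le\alpha<1/4$ | $1/4<\alpha\le1$ |
|---|---|---|
| two groups | rate $n^{-4(1+\alpha)/(9+4\alpha)}$ | rate $n^{-1/2}$, variance $V$ |
| scalar, at least three values | rate $n^{-1/2}$, variance $V^*$ | rate $n^{-1/2}$, variance $V$ |

With exactly three values, $V<V^*<\infty$ always. Theorem 4.1 also treats vector covariates.

Both findings have one cause. Averaging in (1) hides rapid oscillations of $S$, but their local variance survives because $S\mapsto S^\theta$ is nonlinear. This variance acts on the data like a frailty. The NPMLE creates such oscillations by fitting noise, and a rough true hazard may already contain them.

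That information bounds can be unattainable was shown by Ritov and Bickel (1990). The exponents in the table are those for integral functionals of a derivative (Bickel and Ritov, 1988; Birgé and Massart, 1995), and our lower bounds use the random sign method of those papers. Quadratic bias from a noisy nuisance estimate is familiar for two-step kernel estimators (Cattaneo and Jansson, 2018). For the NPMLE there is a further difficulty: it maximizes a nonconcave criterion jointly in $(\beta,G)$, and could conceivably avoid the bias by choosing a smooth $G$. We prove that no near-maximizer does so.

Section 2 defines and compares $V$ and $V^*$. Section 3 analyses the NPMLE. Section 4 proves the minimax results and constructs the estimators. Section 5 lists what remains open.

## 2 The information bound and a second variance bound

### 2.1 Conditions and notation

Let $(\beta_0,S_0)$ be the true parameter. We assume throughout:

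**(A1)** $Z$ takes values $z_1,\dots,z_k\in\mathbb R^p$ that do not lie in an affine hyperplane. Also $C\in[\sigma,\tau]$ with $0<\sigma<\tau<\infty$, and $P(C\in dc,Z=z_j)=h_j(c)\,dc$ with $h_j$ continuous and positive on $[\sigma,\tau]$.

**(A2)** $S_0=e^{-\Lambda_0}$ with $\Lambda_0(0)=0$, and $\lambda_0=\Lambda_0'$ is positive and continuously differentiable on $[0,\tau]$.

**(A3)** With $\theta_j(\beta)=\exp(\beta^\top z_j)$, the numbers $\theta_j=\theta_j(\beta_0)$ are distinct.

We take the group with the lowest hazard as the baseline, so that $z_1=0$ and $1=\theta_1<\dots<\theta_k$. The target is $\mu=e^\top\beta$ for a fixed $e\ne0$. The *two-sample problem* is the case $k=2$, $z_2=1$, $e=1$, in which $\beta_0>0$.

For a parameter $(\beta,S)$ put $S_j=S^{\theta_j(\beta)}$ and $K_j(c)=\int_0^cS_j$. Write $K^0$ for the true value of $K=(K_1,\dots,K_k)$, and set $u=K-K^0$ on $[\sigma,\tau]$. Define

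$$f_j=\theta_j\Lambda_0S_0^{\theta_j},\qquad w_j(c)=\frac{h_j(c)}{K_j^0(c)\{c-K^0_j(c)\}},\qquad \langle u,v\rangle=\sum_j\int_\sigma^\tau u_jv_jw_j ,$$

and let $\|\cdot\|$ be the corresponding norm. Integrals in time without limits are over $[\sigma,\tau]$.

We write $u(C,Z)$ for $u_j(C)$ when $Z=z_j$. Let $P_u$ be the law of an observation with $P(\Delta=0\mid C,Z)=(K^0+u)(C,Z)/C$, whether or not $u$ comes from a Cox model. Then

$$\frac{dP_u}{dP_0}=1+\xi\,u(C,Z),\qquad \xi=\frac{1-\Delta}{K^0(C,Z)}-\frac{\Delta}{C-K^0(C,Z)} .$$

Under $P_0$, the variable $\xi u(C,Z)$ has mean zero and variance $\|u\|^2$.

### 2.2 Two variational problems

Let $H_0^1$ be the space of absolutely continuous functions on $[\sigma,\tau]$ that vanish at both ends and have a square integrable derivative. For $m\in(H_0^1)^k$ put $R[m]_j=(m_j/f_j)'/w_j$. Then $\|R[m]\|$ is equivalent to the usual norm of $m$. Define

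$$\mathcal M=\Big\{m\in(H_0^1)^k:\ \sum_jm_j=0,\ \ \sum_jz_j\int m_j=e\Big\},\qquad \mathcal M^*=\Big\{m\in\mathcal M:\ \sum_j\theta_jm_j=0\Big\},$$

$$V=\min_{\mathcal M}\|R[m]\|^2,\qquad V^*=\min_{\mathcal M^*}\|R[m]\|^2 .$$

By (A1), $\mathcal M$ is nonempty. Hence $0<V<\infty$ and there is a unique minimizer $m^\circ$. Put

$$R=R[m^\circ],\qquad M=\frac{\sum_j\theta_jm_j^\circ}{2\Lambda_0S_0^2}. \tag{2}$$

For $V^*$ we distinguish two cases.

**Case I.** $\theta_j$ is not an affine function of $z_j$. Then $\mathcal M^*$ is nonempty and $V^*<\infty$. By strict convexity of the exponential, this covers every scalar covariate with $k\ge3$.

**Case II.** $\theta_j=1+b_*^\top z_j$ for all $j$, with $e^\top b_*\neq0$. Then $\sum_j\theta_j\int m_j=e^\top b_*$ on $\mathcal M$, so $\mathcal M^*$ is empty and $V^*=\infty$. This covers the two-sample problem.

Let $\mathcal T^*$ be the space of all $v$ with

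$$v_j'=-f_j\,(g+\theta_jg^*+b^\top z_j)\quad\text{on }[\sigma,\tau], \tag{3}$$

where $g,g^*\in C^2[\sigma,\tau]$, $b\in\mathbb R^p$, and $v(\sigma)\in\mathbb R^k$ is arbitrary. Let $\mathcal T$ be the subspace with $g^*=0$.

By (A3), the $f_j$ are linearly independent on $(0,\sigma)$. So, whatever $v(\sigma)$ is, $g$ has an extension in $C^2[0,\tau]$ with

$$v_j(\sigma)=-\int_0^\sigma f_j\,(g+b^\top z_j),\qquad j=1,\dots,k. \tag{4}$$

Thus for $v\in\mathcal T$, $\xi v$ is the score of the submodel $t\mapsto(\beta_0+tb,\Lambda_0e^{tg})$. A mean-one frailty with small variance $\varsigma$ adds about $\frac12\varsigma\theta_j\Lambda_0f_j$ to $S_j$, which explains the direction $g^*$.

**Lemma 2.1**

*(i) $R$ lies in the closure of $\mathcal T$, and $\langle R,v\rangle=e^\top b$ for $v\in\mathcal T$. Hence $V=\sup_{\mathcal T\setminus\{0\}}(e^\top b)^2/\|v\|^2$ is the information bound for $\mu$. In Case I, $V^*$ is the same supremum over $\mathcal T^*\setminus\{0\}$.*

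*(ii) In the two-sample problem, $M\ge0$ and $M\not\equiv0$.*

*(iii) If $p=1$ and $k=3$, then $V<V^*<\infty$.*

**Proof.** (i) For $v$ as in (3), integration by parts gives

$$\langle R[m],v\rangle=\sum_j\int m_j(g+\theta_jg^*+b^\top z_j). \tag{5}$$

This proves $\langle R,v\rangle=e^\top b$ on $\mathcal T$. Now let $r\perp\mathcal T$. Orthogonality to constants shows that $r=R[m]$ with $m_j(t)=f_j(t)\int_\sigma^tr_jw_j\in H^1_0$. By (5), $\sum_jm_j=0$ and $\sum_jz_j\int m_j=0$. Thus $m^\circ+tm\in\mathcal M$ for all $t$, and minimality gives $\langle R,r\rangle=0$. So $R\in\mathcal T^{\perp\perp}$. The proof for $V^*$ is the same.

(ii) Here $m^\circ=(-m,m)$ with $\int m=1$. Replacing $m$ by $|m|/\int|m|$ preserves the constraints and divides the criterion by $(\int|m|)^2$. Hence $\int|m|\le1$, so $m\ge0$. Finally $M=(\theta_2-1)m/(2\Lambda_0S_0^2)$.

(iii) Take $e=1$, and suppose $V^*=V$. Then $m^\circ\in\mathcal M^*$, so $m_j^\circ=c_jm$ for one function $m\not\equiv0$ and constants $c_1,c_3>0>c_2$. By minimality,

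$$\langle R,R[\tilde m]\rangle=V\sum_jz_j\int\tilde m_j\quad\text{whenever }\sum_j\tilde m_j=0 .$$

The left side is positive for both $\tilde m=(m,-m,0)$ and $\tilde m=(0,-m,m)$. Thus $(z_1-z_2)\int m>0$ and $(z_3-z_2)\int m>0$. This is impossible, since $z_2$ lies between $z_1$ and $z_3$. □

## 3 The exact rate of the NPMLE

In this section $\epsilon=n^{-1/5}$, and probabilities are outer probabilities where necessary. The log likelihood ratio against the truth and its linear part are

$$L_n(u)=\sum_{i=1}^n\log\{1+\xi_iu(C_i,Z_i)\},\qquad X_n(u)=\sum_{i=1}^n\xi_iu(C_i,Z_i).$$

Let $\hat L_n$ be the supremum of $L_n$ over all $\beta\in\mathbb R^p$ and all survival functions $S$. Define the scaled likelihood deficit

$$D_n(\beta,S)=\epsilon\{\hat L_n-L_n(u)\}.$$

An NPMLE has deficit zero. We treat all near-maximizers, so existence and uniqueness play no role.

**Theorem 3.1** *Assume (A1)–(A3). Let $(\beta_n,G_n)$ be any estimator with $D_n(\beta_n,1-G_n)=o_P(1)$. Then, with $M$ as in (2),*

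$$e^\top(\beta_n-\beta_0)=\int_\sigma^\tau M\,(G_n-G_0)^2\,dt+o_P(n^{-2/5}).$$

*Moreover, for each compact interval $\mathcal J\subset(\sigma,\tau)$ of positive length there is $\kappa>0$ such that*

$$P\Big(\kappa\le n^{2/5}\int_{\mathcal J}(G_n-G_0)^2\le1/\kappa\Big)\to1 .$$

**Theorem 3.2** *Assume (A1)–(A3), and that $M\ge0$ and $M\not\equiv0$, as is always true in the two-sample problem. There is $\kappa>0$ such that, with probability tending to one, every $(\beta,S)$ with $D_n(\beta,S)\le\kappa$ satisfies*

$$\kappa\,n^{-2/5}\le e^\top(\beta-\beta_0)\le\kappa^{-1}n^{-2/5},$$

*and the likelihood ratio statistic for the true value of $\mu$ lies between $\kappa n^{1/5}$ and $\kappa^{-1}n^{1/5}$.*

In the setting of Theorem 3.2, therefore, a likelihood ratio interval with a fixed critical value has coverage tending to zero. So does any interval of length $o_P(n^{-2/5})$ that contains the NPMLE.

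The proofs use four lemmas. The first localizes the likelihood, and the second expands $\beta$ deterministically. The third removes the linear term of that expansion, and the fourth bounds its quadratic term from below.

### 3.1 Localization and a deterministic expansion

Let $\mathcal V(r)$ be the set of $v$ with $\|v\|\le r\epsilon^2$ whose components are Lipschitz, with derivatives bounded by 3 in absolute value and in total variation.

**Lemma 3.1** *There is a constant $c_0$ such that, for each fixed $r>0$,*

$$P\Big(\sup_{\mathcal V(r)}\epsilon|X_n(v)|\le c_0r^{3/4}\Big)\to1, \tag{6}$$

$$\sup_{\mathcal V(r)}\epsilon\,\big|L_n(v)-X_n(v)+\tfrac n2\|v\|^2\big|=o_P(1). \tag{7}$$

*There is also $r_0$ such that, with probability tending to one, $\epsilon\hat L_n\le r_0^2$ and every parameter with $D_n\le1$ belongs to*

$$\mathcal P_n=\{(\beta,S):\|u\|\le r_0\epsilon^2\}.$$

**Proof.** The Lipschitz bound gives $s_n:=\sup_{\mathcal V(r)}\|v\|_\infty=O(\epsilon^{4/3})$. The components of $v$ are differences of bounded Lipschitz convex functions. So the sup-norm entropy at scale $\delta$ is $O(\delta^{-1/2})$ (Bronshtein, 1976).

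Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the normalized empirical process by a constant times $J\{1+Js/(\delta^2\sqrt n)\}$. Here $\delta$ and $s$ bound the $L^2$ and sup norms of the class, and $J$ is its bracketing integral up to $\delta$. In our case $\delta=r\epsilon^2$ and $J\lesssim\delta^{3/4}$, so

$$E\sup_{\mathcal V(r)}\epsilon|X_n|\lesssim r^{3/4}(1+s_nr^{-5/4}).$$

The variance of $\sup|X_n|$ is at most a constant times $n\delta^2+s_nE\sup|X_n|=O(1/\epsilon)$ (Boucheron, Lugosi and Massart, 2013, chapter 11). Chebyshev's inequality gives (6).

On the relevant range, $y\mapsto\log(1+y)-y$ has Lipschitz constant $O(s_n)$. The same maximal inequality therefore bounds the centred version of $L_n-X_n$ uniformly by $O_P(s_n/\epsilon)$. Its mean is $-\frac n2\|v\|^2\{1+O(s_n)\}$. Since $n\epsilon=\epsilon^{-4}$, this gives (7).

Choose $r_0$ with $c_0r_0^{3/4}-r_0^2/2<-2$. If $D_n\le1$, then $\epsilon L_n(u)\ge-1$, and by concavity $\epsilon L_n(tu)\ge-1$ for $0\le t\le1$. By (6) and (7), with probability tending to one this excludes $\|tu\|=r_0\epsilon^2$. Hence $\|u\|\le r_0\epsilon^2$. The bound on $\hat L_n$ now follows from (6) and (7). □

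We use (7) as follows. If $(\beta,S)\in\mathcal P_n$ and another parameter has $\|\tilde u-u\|=O(\epsilon^2)$, then, uniformly,

$$D_n(\beta,S)\ge\epsilon X_n(\tilde u-u)-\epsilon^{-4}\big\{\langle u,\tilde u-u\rangle+\tfrac12\|\tilde u-u\|^2\big\}-o_P(1). \tag{8}$$

From now on write $x=S-S_0=u_1'$.

**Lemma 3.2** *The following hold uniformly over $\mathcal P_n$. On each compact interval $\mathcal J\subset(\sigma,\tau)$, $\sup_{\mathcal J}|x|\to0$ and $\int_{\mathcal J}x^2=O(\epsilon^2)$. Also $|\beta-\beta_0|=O(\epsilon^2)$, and*

$$e^\top(\beta-\beta_0)=\langle R,u\rangle+\int Mx^2+o(\epsilon^2). \tag{9}$$

**Proof.** Let $c_1=\max|S_0'|$, so that $x(t)-c_1t$ is nonincreasing. Fix $t\in(\sigma,\tau)$ with $x(t)\ne0$, and put

$$d(t)=\min(t-\sigma,\tau-t),\qquad r=\min\{|x(t)|/(2c_1),\,d(t)\}.$$

On one of $[t-r,t]$ and $[t,t+r]$, the function $x$ has constant sign and modulus at least $|x(t)|/2$. The average of $|u_1|$ over that interval is then at least $r|x(t)|/8$.

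If $r<d(t)$, this bounds $x(t)^2$ by a constant times the Hardy–Littlewood maximal function of $u_1$ at $t$. If $r=d(t)$, the Cauchy–Schwarz inequality gives $|x(t)|\lesssim\epsilon^2d(t)^{-3/2}$. Since the maximal operator is bounded on $L^2$,

$$|x|\lesssim x_1+x_2,\qquad \int x_1^4=O(\epsilon^4),\qquad x_2=\min(1,\epsilon^2d^{-3/2}).$$

This proves $\int_{\mathcal J}x^2=O(\epsilon^2)$. Monotonicity of $S$ then gives locally uniform convergence. The argument applies equally to each $u_j$. Thus $S_j\to S_0^{\theta_j}$ on $(\sigma,\tau)$, and $b:=\beta-\beta_0\to0$ by (A1).

Any $m\in H_0^1$ satisfies $|m|=o(d^{1/2})$ at the endpoints. Substituting $d=\epsilon^{4/3}y$ and using dominated convergence gives $\int|m|x_2^2=o(\epsilon^2)$. Hence

$$\int|m|x^2=O(\epsilon^2),\qquad\int|m||x|^3=o(\epsilon^2). \tag{10}$$

Taylor's formula gives, on $[\sigma,\tau]$,

$$\frac{u_j'}{f_j}=\frac{x}{\Lambda_0S_0}-b^\top z_j+\frac{(\theta_j-1)x^2}{2\Lambda_0S_0^2}+O(|x|^3+|b||x|+|b|^2).$$

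This is valid even where $x$ is not small, because all terms are bounded. Multiply by $m_j^\circ$, sum over $j$ and integrate. The left side becomes $-\langle R,u\rangle$, and the first term on the right cancels. By (10),

$$e^\top b=\langle R,u\rangle+\int Mx^2+o(\epsilon^2)+o(|b|).$$

Taking for $e$ each coordinate vector shows that $|b|=O(\epsilon^2)$, and (9) follows. □

### 3.2 Two ways of increasing the likelihood

**Lemma 3.3** *Uniformly over $\mathcal P_n$,*

$$D_n(\beta,S)\ge\frac{\langle R,u\rangle^2}{2V\epsilon^4}-o_P(1).$$

**Proof.** Fix $v\in\mathcal T$, with $g$ and $b$ as in (3), and fix $\delta>0$. We first show that for large $n$ every $(\beta,S)\in\mathcal P_n$ admits a parameter $(\tilde\beta,\tilde S)$ with

$$\|\tilde u-u-\epsilon^2v\|\le\delta\epsilon^2. \tag{11}$$

As in Huang (1996), we perturb $S$ by a function of itself. Choose a Lipschitz function $\gamma$ on $[0,1]$, vanishing near 0 and 1, with $\gamma(S_0)=-f_1g$ on $[\sigma,\tau]$. Put

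$$\tilde\beta=\beta+\epsilon^2b,\qquad S^\dagger=S+\epsilon^2\gamma(S).$$

For large $n$, $S^\dagger$ is a survival function. The resulting change in $S_j$ is $O(\epsilon^2)$ on $[0,\tau]$. By Lemma 3.2 it is $\epsilon^2v_j'+o(\epsilon^2)$ locally uniformly on $(\sigma,\tau)$. Therefore

$$u^\dagger-u-\epsilon^2v=\epsilon^2a+o(\epsilon^2)\quad\text{uniformly on }[\sigma,\tau],$$

where $a\in\mathbb R^k$ depends on $n$ and $(\beta,S)$ but is bounded.

To remove $a$, let $\Gamma_\beta(s)=(s^{\theta_j(\beta)})_{j\le k}$, and let $\mathcal C_\beta$ be the convex hull of $\Gamma_\beta([S_0(\sigma),1])$. The point $K^0(\sigma)/\sigma$ is the average of $\Gamma_{\beta_0}(S_0(t))$ over $[0,\sigma]$. It is interior to $\mathcal C_{\beta_0}$: otherwise a supporting hyperplane would contain the whole curve, whereas $1,s^{\theta_1},\dots,s^{\theta_k}$ are linearly independent. So for some $r>0$ and all large $n$, $\mathcal C_{\tilde\beta}$ contains the ball of radius $3r$ about this point.

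Take $\sigma'\in(\sigma,\tau)$ so close to $\sigma$ that $|K^0(\sigma')/\sigma'-K^0(\sigma)/\sigma|<r$, and take a constant $Q>\sup|a|/(r\sigma)$. For large $n$ there is a probability measure $\nu'$ on $[S_0(\sigma),1]$ with

$$\int\Gamma_{\tilde\beta}\,d\nu'=\{K^\dagger(\sigma')-a/Q\}/\sigma' .$$

Let $U$ be uniform on $(0,\sigma')$, and let $\nu$ be the law of $S^\dagger(U)$. On $[0,\sigma')$ define $\tilde S$ as the nonincreasing function for which $\tilde S(U)$ has law $(1-Q\epsilon^2)\nu+Q\epsilon^2\nu'$. Elsewhere put $\tilde S=S^\dagger$. Since $S^\dagger(\sigma')\to S_0(\sigma')<S_0(\sigma)$, the function $\tilde S$ is nonincreasing for large $n$.

By construction, $\tilde K=K^\dagger-\epsilon^2a$ on $[\sigma',\tau]$. On $[\sigma,\sigma']$ we have $|\tilde K_j-K_j^\dagger|\le\sigma'Q\epsilon^2$, because the $L^1$ distance between the quantile functions of two laws on $[0,1]$ is at most their total variation distance. The left side of (11) is therefore at most $\{O(\sqrt{\sigma'-\sigma})+o(1)\}\epsilon^2$. Taking $\sigma'$ close to $\sigma$ proves (11).

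For large $n$, $\tilde u-u-\epsilon^2v\in\mathcal V(\delta)$. Also $\epsilon X_n(\epsilon^2v)=O_P(\epsilon^{1/2})$. As $\delta$ is arbitrary, (6) and (8) give

$$D_n(\beta,S)\ge-\langle u/\epsilon^2,v\rangle-\tfrac12\|v\|^2-o_P(1)$$

uniformly over $\mathcal P_n$. Since $\|u/\epsilon^2\|\le r_0$, a finite net extends this bound uniformly to any compact subset of the closure of $\mathcal T$. By Lemma 2.1 we may therefore take $v=-\langle R,u\rangle R/(V\epsilon^2)$. □

The next lemma shows that a baseline which is too close to the truth cannot nearly maximize the likelihood.

**Lemma 3.4** *For each compact interval $\mathcal J\subset(\sigma,\tau)$ of positive length there is $\kappa>0$ such that, with probability tending to one, every $(\beta,S)\in\mathcal P_n$ with $\int_{\mathcal J}x^2\le\kappa\epsilon^2$ has $D_n(\beta,S)\ge\kappa$.*

**Proof.** Let $\ell$ be a large constant, and put $s=\ell^{-3}$ and $\kappa=\ell^{-4}$. Implied constants below do not depend on $\ell$. The inequalities hold for $n$ large depending on $\ell$.

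*Step 1: a perturbation fitted to the noise.* Let $c_2=\frac12\min_{[\sigma,\tau]}|S_0'|$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int_0^1\psi=0$ and $|\psi''|\le c_2$. Pack the middle third of $\mathcal J$ with adjacent cells $[t_i,t_i+\ell\epsilon]$, and put $\psi_i(t)=\psi((t-t_i)/(\ell\epsilon))$. With $a_j=\theta_jS_0^{\theta_j-1}$ and $a=(a_j)$, define

$$W_i=X_n(a\psi_i),\qquad\Psi=(\ell\epsilon)^2\sum_i\operatorname{sign}(W_i)\psi_i,\qquad y=s\,a\Psi .$$

We have $EW_i^2\asymp n\ell\epsilon$ and $EW_i^4\lesssim(n\ell\epsilon)^2$. By Hölder's inequality, $E|W_i|\gtrsim(n\ell\epsilon)^{1/2}$. Changing one observation changes $\sum_i|W_i|$ by $O(1)$, so this sum has variance $O(n)$. Hence, with probability tending to one,

$$\epsilon X_n(y)=s\ell^2\epsilon^3\sum_i|W_i|\gtrsim s\ell^{3/2}=\ell^{-3/2}. \tag{12}$$

*Step 2: realizing it within the model.* Since $x^2/\epsilon^2+u_1^2/\epsilon^4$ has bounded integral over $\mathcal J$, there are points $t_-$ and $t_+$ in its first and last thirds with $|x(t_\pm)|\lesssim\epsilon$ and $|u_1(t_\pm)|\lesssim\epsilon^2$.

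Keep $\beta$ fixed, and keep $S$ outside $(t_-,t_+)$. Inside, let $\tilde S$ be

$$(1-s)S+s(S_0+\Psi')=S+s(\Psi'-x),$$

truncated to the range $[S(t_+),S(t_-)]$. As $(S_0+\Psi')'\le-c_2$, this defines a survival function. For the same reason, truncation acts only within distance $|x(t_\pm)|/c_2$ of $t_\pm$, and there it changes the function by at most $s|x(t_\pm)|$. Its $L^1$ effect is thus $O(s\epsilon^2)$.

Put $q=\tilde S-S$, so that $\int q^2\lesssim s^2\ell^2\epsilon^2$. By Lemma 3.2 and Taylor's formula,

$$\tilde u_j'-u_j'=a_jq+O\{q^2+|q|(|x|+\epsilon^2)\}.$$

The remainder has integral $\lesssim s^2\ell^2\epsilon^2+s\ell\sqrt\kappa\,\epsilon^2\lesssim s\epsilon^2$. We integrate the main term by parts. Since $\Psi$ has mean zero on each cell,

$$\int_\sigma^ca_j\Psi'=a_j(c)\Psi(c)+O(\ell^3\epsilon^3).$$

Since $x=u_1'$, the function $c\mapsto\int_\sigma^ca_jx1_{(t_-,t_+)}$ has $L^2$ norm $O(\epsilon^2)$, by the choice of $t_\pm$. Consequently

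$$\|\tilde u-u-y\|\lesssim s\epsilon^2=\ell^{-3}\epsilon^2,\qquad\|y\|\lesssim\ell^{-1}\epsilon^2. \tag{13}$$

Also $y_j''=O(s)$. So for large $\ell$, (6) applies to $\tilde u-u-y$, and with probability tending to one

$$\epsilon|X_n(\tilde u-u-y)|\lesssim\ell^{-9/4}. \tag{14}$$

*Step 3: the cross term.* In $\langle u,y\rangle=s\sum_j\int u_ja_jw_j\Psi$, replace the continuous function $a_jw_j$ by a constant on each cell. The error is $o(\epsilon^4)$. We may then subtract from $u_j$ its mean on each cell. Poincaré's inequality and $\int_{\mathcal J}(u_j')^2\lesssim\kappa\epsilon^2$ give

$$|\langle u,y\rangle|\lesssim s\cdot\ell\epsilon\cdot\sqrt\kappa\,\epsilon\cdot\ell^2\epsilon^2+o(\epsilon^4)\lesssim\ell^{-2}\epsilon^4. \tag{15}$$

Insert (12)–(15) in (8). For positive constants $c_3,c_4$ not depending on $\ell$, with probability tending to one,

$$D_n(\beta,S)\ge c_3\ell^{-3/2}-c_4\ell^{-2}$$

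for all the parameters considered. For large $\ell$ the right side exceeds $\kappa$. □

**Proof of Theorem 3.1.** By Lemma 3.1, the estimator lies in $\mathcal P_n$ with probability tending to one. Lemma 3.3 gives $\langle R,u\rangle=o_P(\epsilon^2)$, so (9) is the stated expansion. The upper and lower bounds on $\int_{\mathcal J}x^2$ come from Lemmas 3.2 and 3.4. □

**Proof of Theorem 3.2.** Choose $\mathcal J$ on which $M\ge c_5>0$, and let $\kappa_1$ be the constant of Lemma 3.4. Let $\kappa<\min(1,\kappa_1)$. With probability tending to one, every parameter with $D_n\le\kappa$ lies in $\mathcal P_n$ and has $\int_{\mathcal J}x^2>\kappa_1\epsilon^2$. By (9) and Lemma 3.3,

$$\epsilon^{-2}e^\top(\beta-\beta_0)\ge c_5\kappa_1-\sqrt{2V\kappa}-o_P(1)$$

uniformly over these parameters. For small $\kappa$ this gives the lower bound. The upper bound is in Lemma 3.2.

In particular, every parameter with $e^\top\beta=e^\top\beta_0$ has $D_n>\kappa$. So the likelihood ratio statistic is at least $2\kappa/\epsilon$. It is at most $2\hat L_n\le2r_0^2/\epsilon$. □

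## 4 Optimal estimation of the regression coefficient

For $0\le\alpha\le1$ and a function $f$ on $[0,\tau]$, put

$$\|f\|_\alpha=\sup|f|+\sup_{s\neq t}\frac{|f(s)-f(t)|}{|s-t|^\alpha}.$$

Write $\lambda=\Lambda'$ for the baseline hazard. For $0<\delta\le\delta_0:=\frac12\min\lambda_0$, define

$$\Theta_\alpha(\delta)=\{(\beta,\Lambda):|\beta-\beta_0|\le\delta,\ \|\lambda-\lambda_0\|_\alpha\le\delta\}.$$

For $\alpha=0$ this only requires the hazard to be uniformly close to $\lambda_0$. Let $\mathcal L\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$, and put

$$\mathcal R_n(\alpha,\delta)=\inf_{\hat\mu}\ \sup_{\Theta_\alpha(\delta)}E\,\mathcal L\{\sqrt n(\hat\mu-\mu)\}.$$

We say that the *local minimax variance is* $\varsigma^2$ if, for every such loss,

$$\lim_{\delta\downarrow0}\liminf_n\mathcal R_n(\alpha,\delta)=\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\alpha,\delta)=\int\mathcal L\,dN(0,\varsigma^2).$$

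**Theorem 4.1** *Assume (A1)–(A3).*

*(a) If $1/4<\alpha\le1$, the local minimax variance is $V$.*

*(b) If $0\le\alpha<1/4$ and Case I holds, the local minimax variance is $V^*$.*

*(c) If $0\le\alpha<1/4$ and Case II holds, the minimax rate is $r_n=n^{-4(1+\alpha)/(9+4\alpha)}$. That is, for each $\delta\le\delta_0$ some estimator has error $O_P(r_n)$ uniformly over $\Theta_\alpha(\delta)$, and for some $\kappa>0$,*

$$\liminf_n\ \inf_{\hat\mu}\ \sup_{\Theta_\alpha(\delta)}P(|\hat\mu-\mu|\ge\kappa r_n)\ge1/4 .$$

### 4.1 Lower bounds

The following lemma shows that mixtures of Cox models can imitate the frailty direction.

**Lemma 4.1** *Let $g,q\in C^2[\sigma,\tau]$ and $b\in\mathbb R^p$. Let $v$ satisfy*

$$v_j'=-f_j\{g+b^\top z_j+\tfrac12(1-\theta_j\Lambda_0)q^2\},$$

*with $v(\sigma)$ arbitrary. Let $\eta=O(n^{-4/9})$ and $\rho=O(n^{-1/5})$ be positive, with $(\tau-\sigma)/\rho$ an integer. There is a finite family of functions $\Lambda_\zeta$, vanishing at zero, with*

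$$\|\Lambda_\zeta'-\lambda_0\|_\alpha\lesssim\sqrt\eta\,\rho^{-1-\alpha},$$

*such that the average over $\zeta$ of the laws of the sample under $(\beta_0+\eta b,\Lambda_\zeta)$ is within total variation distance*

$$\{\exp(c_6n^2\eta^2\rho^5)-1\}^{1/2}+o(1)$$

*of $P_{\eta v}^n$. Here $c_6$ and the implied constant do not depend on $n$, $\eta$ or $\rho$.*

**Proof.** Extend $g$ to $[0,\tau]$ so that (4) holds, and put $q=0$ on $[0,\sigma)$. Take $\psi\in C_c^\infty(0,1)$ with $\int_0^1\psi=0$ and $\int_0^1(\psi')^2=1$. Divide $[\sigma,\tau]$ into cells $[t_i,t_i+\rho]$, and put $\psi_i(t)=\psi((t-t_i)/\rho)$. For signs $\zeta_i=\pm1$ define

$$\Lambda_\zeta=\Lambda_0\exp\{\eta g+\sqrt\eta\,q\,\Xi_\zeta\},\qquad\Xi_\zeta=\rho\sum_i\zeta_i\psi_i' .$$

The first two derivatives of $\Lambda_\zeta-\Lambda_0$ are $O(\sqrt\eta/\rho)$ and $O(\sqrt\eta/\rho^2)$. Interpolation gives the Hölder bound.

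The function $\phi(y)=\exp(-e^y)$ has bounded derivatives. At $y=\log(\theta_j\Lambda_0)$ we have $\phi'=-f_j$ and $\phi''=-f_j(1-\theta_j\Lambda_0)$. Therefore, on $[0,\tau]$,

$$S_j-S_0^{\theta_j}=-f_j\big\{\eta(g+b^\top z_j)+\sqrt\eta\,q\,\Xi_\zeta+\tfrac12\eta(1-\theta_j\Lambda_0)q^2\Xi_\zeta^2\big\}+O(\eta^{3/2}).$$

Integrate this, treating the middle term by parts. Both $\Xi_\zeta^2-1$ and $\psi_i$ have mean zero on each cell. Hence, uniformly in $\zeta$ and on $[\sigma,\tau]$,

$$u=\eta v+\sum_i\zeta_iy_i+O(\eta^{3/2}+\eta\rho+\sqrt\eta\,\rho^2),\qquad (y_i)_j=-\sqrt\eta\,\rho\,f_jq\psi_i .$$

The remainder is $o(n^{-1/2})$. The Bernoulli probabilities are bounded away from 0 and 1, so dropping it changes the law of the sample by $o(1)$ in total variation.

Let $\pi_i$ be the chi-squared divergence of $P_{\eta v+y_i}$ from $P_{\eta v}$, so that $\pi_i\lesssim\eta\rho^3$. The $y_i$ have disjoint supports. Thus the likelihood ratio of the remaining mixture to $P^n_{\eta v}$ has second moment

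$$E_{\zeta,\zeta'}\Big(1+\sum_i\zeta_i\zeta_i'\pi_i\Big)^n\le\prod_i\cosh(n\pi_i)\le\exp(c_6n^2\eta^2\rho^5).$$

The Cauchy–Schwarz inequality completes the proof. □

**Proof of the lower bounds in Theorem 4.1.** For (c), take $b=b_*$, $q^2=2/\Lambda_0$, $g=1-1/\Lambda_0$ and $v(\sigma)=0$. Then $v\equiv0$. Choose

$$\rho\sim n^{-2/(9+4\alpha)},\qquad\eta=c^2\rho^{2+2\alpha}\sim c^2r_n .$$

For small $c$, all the parameters of Lemma 4.1 lie in $\Theta_\alpha(\delta)$. Since $n^2\eta^2\rho^5\to c^4$, their mixture is eventually within distance $1/2$ of $P_0^n$. Their common value of $\mu$ differs from $e^\top\beta_0$ by $\eta\,e^\top b_*$. Under one of the two hypotheses, any estimator errs by at least half this difference with probability at least $1/4$.

For (b), fix a nonzero $v\in\mathcal T^*$, with $g,g^*,b$ as in (3), and a finite set $F\subset\mathbb R$. Choose a constant $Q>\max_{t\in F}\|tg^*\|_\infty$. For $t\in F$, apply Lemma 4.1 with

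$$q_t^2=2(Q-tg^*)/\Lambda_0,\qquad g_t=tg-q_t^2/2,\qquad b_t=tb,$$

and initial value $tv(\sigma)$. The resulting direction is $v^0+tv$, where $v_j^0(c)=Q\theta_j\int_\sigma^cf_j$ does not depend on $t$. The offset $Q$ is what allows the local variance to move in both directions.

Take $\eta=n^{-1/2}$. Because $\alpha<1/4$, we can choose $\rho=o(n^{-1/5})$ with $n^{-1/4}\rho^{-1-\alpha}\to0$. Then all the parameters eventually lie in $\Theta_\alpha(\delta)$, and the total variation distances tend to zero. So, up to $o(1)$, $\mathcal R_n(\alpha,\delta)$ is at least the minimax risk for estimating $t\,e^\top b$ in the experiment

$$\{P^n_{(v^0+tv)/\sqrt n}:t\in F\}.$$

By Taylor expansion and the central limit theorem, its log likelihood ratios against $t=0$ converge under $t=0$ to $tW-t^2\|v\|^2/2$, with $W\sim N(0,\|v\|^2)$. The limit experiment is therefore one observation from $N(t,\|v\|^{-2})$, whatever $Q$ is.

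By the Hájek–Le Cam asymptotic minimax theorem (Le Cam, 1986), $\liminf_n\mathcal R_n$ is at least the minimax risk over $F$ in this limit. The supremum of that risk over finite $F$ is $\int\mathcal L\,dN(0,(e^\top b)^2/\|v\|^2)$. Now take the supremum over $v$ and use Lemma 2.1(i).

For (a), use the same argument with $v\in\mathcal T$ and the ordinary submodel $(\beta_0+tb/\sqrt n,\ \Lambda_0e^{tg/\sqrt n})$. These parameters eventually lie in $\Theta_\alpha(\delta)$ for every $\alpha\le1$. □

### 4.2 Estimators attaining the bounds

Let $\varphi(s)=\log(-\log s)$, the inverse of $\phi$. Since $\varphi(S_j)=\log\Lambda+\beta^\top z_j$,

$$\mu=\sum_j\int m_j\,\varphi(S_j)\qquad\text{for every }m\in\mathcal M. \tag{16}$$

We estimate each integral separately. The variable $Y=C(1-\Delta)$ has conditional mean $K_j(c)$ and conditional variance $K_j(c)\{c-K_j(c)\}$ given $C=c$, $Z=z_j$.

Split the sample into halves $r=1,2$, and divide $[\sigma,\tau]$ into $\lceil n^{5/6}\rceil$ equal bins. On each bin, let $\tilde K_{jr}$ be the average of $Y$ over group $j$ in half $r$, or zero if there are no such observations. Fix an even kernel $\omega\in C_c^\infty(-1,1)$ with integral one and second moment zero. Put

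$$\omega_\rho(y)=\rho^{-1}\omega(y/\rho),\qquad\hat S_{jr}=\omega_\rho'*\tilde K_{jr}.$$

For $\chi\in C_c^\infty(\sigma,\tau)$ define the half-sample jackknife statistic (Quenouille, 1949)

$$T_j(\chi)=\int\chi\Big\{2\varphi\Big(\frac{\hat S_{j1}+\hat S_{j2}}2\Big)-\frac{\varphi(\hat S_{j1})+\varphi(\hat S_{j2})}2\Big\},$$

with $\varphi=0$ outside $(0,1)$. Our estimators have the form $\hat\mu(m)=\sum_jT_j(m_j)$.

**Lemma 4.2** *Let $n^{-2/9}\le\rho\le n^{-2/11}$ and $\bar S_j=\omega_\rho*S_j$. Uniformly over $\Theta_0(\delta_0)$,*

$$T_j(\chi)=\int\chi\,\varphi(\bar S_j)+U_j(\chi)+O_P(n^{-1}\rho^{-5/2})+o_P(n^{-1/2}),$$

*where $U_j$ is linear and $U_j(\chi)=O_P(n^{-1/2})$. For $m\in C_c^\infty(\sigma,\tau)^k$, along any sequence of parameters in $\Theta_0(\delta_n)$ with $\delta_n\to0$,*

$$\sqrt n\sum_jU_j(m_j)\Rightarrow N(0,\|R[m]\|^2).$$

**Proof.** By Bernstein's inequality, all bin counts equal their expectations times $1+o_P(1)$, uniformly over bins. Condition on the $(C_i,Z_i)$. On the support of $\chi$,

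$$\hat S_{jr}=\bar S_j+O(n^{-5/6}/\rho)+E_r ,$$

where $E_1$ and $E_2$ are centred and independent. The middle term is $o(n^{-1/2})$.

Each $E_r(t)$ is a sum of $O(n\rho)$ independent terms of size $O(n^{-1}\rho^{-2})$. It is therefore sub-Gaussian with variance factor $O(n^{-1}\rho^{-3})=O(n^{-1/3})$. Since $E_r$ has Lipschitz constant $O(\rho^{-2})$, a union bound gives $\sup|E_r|=o_P(1)$. Taylor's formula now yields

$$T_j(\chi)=\int\chi\varphi(\bar S_j)+\int\chi\varphi'(\bar S_j)\frac{E_1+E_2}2+\frac12\int\chi\varphi''(\bar S_j)E_1E_2+O_P\{(n\rho^3)^{-3/2}\}+o_P(n^{-1/2}).$$

The product term has mean zero. As $E_r(t)$ and $E_r(t')$ are independent for $|t-t'|>3\rho$, its variance is $O\{\rho(n\rho^3)^{-2}\}=O(n^{-2}\rho^{-5})$. Also $(n\rho^3)^{-3/2}\le n^{-1}\rho^{-5/2}$.

Call the linear term $U_j(\chi)$. By integration by parts, it is the integral of the centred version of $(\tilde K_{j1}+\tilde K_{j2})/2$ against $-\omega_\rho*\{\chi\varphi'(\bar S_j)\}'$. This function is uniformly bounded, which gives $U_j(\chi)=O_P(n^{-1/2})$.

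Along the stated sequences the function converges uniformly to $(\chi/f_j)'$, because $\varphi'(S_0^{\theta_j})=-1/f_j$. Thus

$$U_j(\chi)=\frac1n\sum_{i:Z_i=z_j}\Big\{\frac{(\chi/f_j)'(C_i)}{h_j(C_i)}+o_P(1)\Big\}\{Y_i-K_j(C_i)\}.$$

The $o_P(1)$ terms are uniform in $i$ and are fixed by the conditioning. Lindeberg's theorem gives the normal limit, with variance $\sum_j\int\{(m_j/f_j)'\}^2/w_j=\|R[m]\|^2$. □

**Lemma 4.3**

*(i) Uniformly over $\Theta_\alpha(\delta_0)$, $\int\chi\{\varphi(\bar S_j)-\varphi(S_j)\}=O(\rho^{2+2\alpha})$.*

*(ii) Uniformly over $\Theta_0(\delta_0)$ and on compact subsets of $(\sigma,\tau)$,*

$$\varphi(\bar S_j)=\beta^\top z_j+F_1+\theta_j(\beta)F_2+O(\rho^3),$$

*where the functions $F_1,F_2$ do not depend on $j$, and $F_2=O(\rho^2)$.*

**Proof.** (i) Since $\bar S_j-S_j=O(\rho^{1+\alpha})$, it suffices to bound $\int a(\bar S_j-S_j)$ with $a=\chi\varphi'(S_j)$. This equals

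$$\int_{-1}^1\omega(y)\{A(\rho y)-A(0)\}\,dy,\qquad A(y)=\int a(t)S_j(t-y)\,dt .$$

For small $y$ we have $A''(y)=-\int a'(t+y)S_j'(t)\,dt$. Hence

$$A''(y)+A''(-y)-2A''(0)=\int\{a'(t+y)-a'(t)\}\{S_j'(t+y)-S_j'(t)\}\,dt=O(|y|^{2\alpha}).$$

So the even part of $A$ is $A(0)+A''(0)y^2/2+O(|y|^{2+2\alpha})$. The moment conditions on $\omega$ give (i).

(ii) For $i=1,2$ put

$$d_i(t)=\int_{-1}^1\omega(y)\{\log\Lambda(t-\rho y)-\log\Lambda(t)\}^i\,dy=O(\rho^i).$$

Then $\bar S_j=\phi+\phi'd_1+\phi''d_2/2+O(\rho^3)$, with $\phi$ and its derivatives evaluated at $\log\Lambda+\beta^\top z_j$. Applying $\varphi=\phi^{-1}$ gives

$$\varphi(\bar S_j)=\log\Lambda+\beta^\top z_j+d_1+\tfrac12\{1-\theta_j(\beta)\Lambda\}(d_2-d_1^2)+O(\rho^3).\qquad\square$$

**Proof of the upper bounds in Theorem 4.1.** Fix a smooth compactly supported $m\in\mathcal M$. For $\alpha\le1/2$, take $\rho=n^{-2/(9+4\alpha)}$, so that $\rho^{2+2\alpha}=n^{-1}\rho^{-5/2}=r_n$. By (16) and Lemmas 4.2 and 4.3(i),

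$$\hat\mu(m)-\mu=\sum_jU_j(m_j)+O_P(r_n)+o_P(n^{-1/2}) \tag{17}$$

uniformly over $\Theta_\alpha(\delta_0)$. This proves (c). Applied to each coordinate with $\alpha=0$, it also provides a pilot estimator with $\tilde\beta-\beta=O_P(n^{-4/9})$, in either case.

Let $\mathcal S_N$ be increasing finite-dimensional subspaces of $C_c^\infty(\sigma,\tau)$, with union dense in $H_0^1$, each containing a function with nonzero integral. Let $m_N$ and, in Case I, $m_N^*$ minimize $\|R[m]\|^2$ over $\mathcal M\cap\mathcal S_N^k$ and $\mathcal M^*\cap\mathcal S_N^k$. Call the minima $V_N$ and $V_N^*$. Componentwise projection on $\mathcal S_N$ preserves the pointwise constraints, and a vanishing correction restores the integral constraint. Hence $V_N\downarrow V$ and $V_N^*\downarrow V^*$.

For (a), apply (17) with $\min(\alpha,1/2)$ in place of $\alpha$. The remainder is then $o_P(n^{-1/2})$. So

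$$\sqrt n\{\hat\mu(m_N)-\mu\}\Rightarrow N(0,V_N)$$

along every sequence in $\Theta_\alpha(\delta_n)$ with $\delta_n\to0$. A subsequence argument gives $\lim_\delta\limsup_n\mathcal R_n\le\int\mathcal L\,dN(0,V_N)$. Let $N\to\infty$.

For (b), define $\hat m$ like $m_N^*$, but with the constraint $\sum_j\theta_j(\tilde\beta)m_j=0$. In Case I the linear constraints have full rank near $\beta_0$. Hence $\hat m\to m_N^*$ in probability along every sequence in $\Theta_0(\delta_n)$ with $\delta_n\to0$.

Take $\rho=n^{-2/11}$. By Lemma 4.3(ii),

$$\sum_j\int\hat m_j\varphi(\bar S_j)-\mu=\int F_2\sum_j\{\theta_j(\beta)-\theta_j(\tilde\beta)\}\hat m_j+O_P(\rho^3)=O_P(n^{-6/11}).$$

Also $n^{-1}\rho^{-5/2}=n^{-6/11}$. Apply Lemma 4.2 to a basis of $\mathcal S_N$ and use linearity. This gives

$$\sqrt n\{\hat\mu(\hat m)-\mu\}\Rightarrow N(0,V_N^*)$$

along the same sequences. Conclude as in (a). □

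The weights need not be known in advance. On $\mathcal S_N^k$, the quadratic form $\|R[m]\|^2$ depends continuously on the $h_j$, and on the $K^0_j$ and their first two derivatives, over a compact subset of $(\sigma,\tau)$. Any consistent estimate of the form leaves the last two limits unchanged. Thus data-driven estimators come arbitrarily close to $V$ in (a) and to $V^*$ in (b).

## 5 Discussion

Van der Laan and Jewell (2001) recommend the NPMLE for smooth linear functionals despite the slow convergence of $G_n$. Theorem 3.2 shows that this advice does not extend to the hazard ratio of two groups. Even at a smooth truth, the error of the NPMLE is of larger order than the worst-case error $n^{-4/9}$ of the estimator of section 4.2 over $\Theta_0(\delta_0)$. The ratio of the bias to $n^{-1/2}$ grows only like $n^{1/10}$, and we have not studied its size in finite samples.

Theorem 4.1 also bears on study design. With a rough hazard, two covariate values cannot separate the regression effect from local variation in the baseline at rate $n^{-1/2}$. A third value of a scalar covariate can, and $V^*/V$ measures the remaining cost.

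Several questions are left open. We expect $n^{2/5}(\beta_n-\beta_0)$ to converge in probability to a constant, but have proved only its order and sign in the setting of Theorem 3.2. When $M$ changes sign, Theorem 3.1 still holds, but cancellation in the integral is not excluded. Theorem 4.1 omits $\alpha=1/4$ and, for $\alpha<1/4$, the case in which $\theta_j$ is affine in $z_j$ with slope orthogonal to $e$. Our conditions exclude continuous covariates, arbitrarily short windows, and tied hazards, in particular $\beta_0=0$.

## References

Bickel, P.J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Birgé, L. & Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

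Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393–398.

Cattaneo, M.D. & Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86**, 955–995.

Groeneboom, P. (2023). Estimation of the incubation time distribution in the singly and doubly interval censored model. arXiv:2310.04225.

Groeneboom, P., Jongbloed, G. & Wellner, J.A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

Jewell, N.P., Malani, H.M. & Vittinghoff, E. (1994). Nonparametric estimation for a form of doubly censored data, with application to two problems in AIDS. *J. Amer. Statist. Assoc.* **89**, 7–18.

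Kim, M.Y., De Gruttola, V.G. & Lagakos, S.W. (1993). Analyzing doubly censored data with covariates, with application to AIDS. *Biometrics* **49**, 13–22.

van der Laan, M.J., Bickel, P.J. & Jewell, N.P. (1997). Singly and doubly censored current status data: estimation, asymptotics and regression. *Scand. J. Statist.* **24**, 289–308.

van der Laan, M.J. & Jewell, N.P. (2001). The NPMLE for doubly censored current status data. *Scand. J. Statist.* **28**, 537–547.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. Springer.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19**, 741–759.

Murphy, S.A. & van der Vaart, A.W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* **25**, 1471–1509.

Murphy, S.A. & van der Vaart, A.W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95**, 449–465.

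Quenouille, M.H. (1949). Approximate tests of correlation in time-series. *J. R. Statist. Soc. B* **11**, 68–84.

Rabinowitz, D. & Jewell, N.P. (1996). Regression with doubly censored current status data. *J. R. Statist. Soc. B* **58**, 541–550.

Ritov, Y. & Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak convergence and empirical processes*. Springer.

Wong, K.Y., Zhou, Q. & Hu, T. (2023). Semiparametric regression analysis of doubly-censored data with applications to incubation period estimation. *Lifetime Data Anal.* **29**, 87–114.
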